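# The Posterior of a Width-$n$ Bayesian Neural Network Needs $e^{\Theta(n)}$ Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact posterior of a wide Bayesian neural network predicts like a Gaussian process, whereas its mean-field approximation can revert to the prior. Two remedies are common: (i) allowing correlations between weights; (ii) mixing several Gaussians. We determine how far they go. For width $n$, any fixed depth, any Lipschitz activation and fixed nondegenerate regression data, approximating the posterior to a small fixed error takes $e^{\Theta(n)}$ Gaussian components, even with unrestricted covariances. With $e^{o(n)}$ components, variational inference retains all prior uncertainty outside two directions. We also compute the infinite-width limit of the best full-covariance Gaussian and of the best mixture with a growing number $e^{o(\sqrt n)}$ of components. With two or more hidden layers, their predictive means depend on the input only through its norm. The proofs treat each component as a network regularized toward a random initialization.

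## 1 Introduction

As a Bayesian neural network (BNN) grows wide, its posterior predictive converges to that of the neural network Gaussian process (NNGP) (Hron et al., 2020). Approximate inference need not share this limit. Coker et al. (2022) proved that, for odd activations, the best Gaussian with diagonal covariance converges to the *prior* predictive, apart from the output bias.

Their theorem leaves open whether independence is to blame. Its proof factorizes expectations across layers, so it says nothing about a Gaussian with full covariance. Nor does it cover Gaussian mixtures, which underlie variational boosting (Miller et al., 2017) and MultiSWAG (Wilson and Izmailov, 2020). Mixtures are universal approximators, so for them the issue is the number of components. To our knowledge, neither question has been answered for wide networks.

We answer both using an idea of Calvo-Ordoñez et al. (2025), who studied gradient descent with a penalty on the distance to initialization. The penalty keeps the network in its linear regime, where the output is the random initial function plus a kernel regression term. We show that the Kullback–Leibler (KL) term in variational inference acts in the same way on every Gaussian component.

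We prove the following.

- Approximating the posterior requires $e^{\Omega(n)}$ Gaussians, however they are fitted, and $e^{O(n)}$ suffice.
- With $e^{o(n)}$ components, the variational predictive variance stays above a floor that does not depend on the data.
- The best full-covariance Gaussian, and the best mixture with a growing number $e^{o(\sqrt n)}$ of components, have explicit limits whose mean is a finite-rank kernel regression.
- With one hidden layer there is an intermediate regime, in which the best mixture has the correct mean and the wrong covariance.

## 2 Preliminaries

**Network and posterior.** Fix a depth $L\ge1$, a Lipschitz activation $\phi$, and $\sigma_w,\sigma_b>0$. For $x\in\mathbb R^d$, let $z^0=(\sigma_wx/\sqrt d,\ \sigma_b)$ and
$$h^l=W^lz^{l-1}\in\mathbb R^n,\qquad z^l=\big(\sigma_w\phi(h^l)/\sqrt n,\ \sigma_b\big),\qquad f(x,\theta)=a^\top z^L .$$
Here $\theta=(w,a)$ and $w=(W^1,\dots,W^L)$. The prior is $p=\mathcal N(0,I)$.

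Fix inputs $X=(x_1,\dots,x_N)$, labels $y$ and a noise variance $\beta>0$. With $\lambda(\cdot)=\exp(-|y-\cdot|^2/2\beta)$, the posterior is $\pi=p\,\lambda(f(X))/\mathcal Z_n$. Then $\mathrm{KL}(q\|\pi)=F(q)+\log\mathcal Z_n$, where
$$F(q)=\frac1{2\beta}\mathbb E_q|y-f(X)|^2+\mathrm{KL}(q\|p).$$
We write $\mathcal G_M$ for the mixtures of at most $M$ Gaussians on $\theta$, with arbitrary means and covariances.

**Kernels.** Let $k^0(x,x')=z^0(x)\cdot z^0(x')$ and
$$k^l(x,x')=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(h(x))\phi(h(x')),\qquad h\sim\mathcal{GP}(0,k^{l-1}).$$
The NNGP kernel is $k=k^L$. Put $\rho_l(x)=k^l(x,x)^{1/2}$. For $g\sim\mathcal N(0,1)$, put $m_0(\rho)=\mathbb E\phi(\rho g)$ and $m_1(\rho)=\mathbb E[g\phi(\rho g)]/\rho$. Define
$$u^0=z^0,\qquad u^l=\big(\sigma_wm_0(\rho_{l-1}),\ \sigma_b\big),\qquad u=u^L,\qquad v=\sigma_wm_1(\rho_{L-1})\,u^{L-1}.$$
The *residual kernel* is
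$$R(x,x')=k(x,x')-u(x)\cdot u(x').$$
It is the covariance of $\sigma_w\phi(h)$ for $h\sim\mathcal{GP}(0,k^{L-1})$, and differs from $k$ by rank at most two.

**Notation.** Let $P$ be the $(n+1)\times2$ matrix with orthonormal columns $(n^{-1/2},\dots,n^{-1/2},0)$ and $(0,\dots,0,1)$, and let $\eta(\theta)=P^\top a$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_b=(\mathbb E|\cdot|^b)^{1/b}$. Constants $C$ may depend on the fixed objects in a statement, but never on $n$, $M$ or $q$.

## 3 Motivation

Calvo-Ordoñez et al. (2025) train a network from $\theta_0\sim p$ on
$$\mathcal L^\beta(\theta)=\tfrac12|y-f(X,\theta)|^2+\tfrac\beta2|\theta-\theta_0|^2 .$$
They show that $|\theta-\theta_0|$ stays bounded, so the network agrees with its linearization at $\theta_0$. To remove the remaining randomness they train a *shifted network*, from which $f(\cdot,\theta_0)$ has been subtracted.

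A Gaussian $q$ can be sampled as an affine function $\theta$ of $\theta_0\sim p$ with
$$\tfrac12\mathbb E|\theta-\theta_0|^2\le\mathrm{KL}(q\|p).\tag{1}$$
This is a case of the inequality of Talagrand (1996), and it gives $\mathbb E\mathcal L^\beta(\theta)\le\beta F(q)$. Gaussian variational inference thus resembles regularized training in which the displacement must be affine in the initialization. We will see that a small affine displacement can shift the network but cannot subtract $f(\cdot,\theta_0)$.

Mixing enlarges the available displacement only slowly. If $q=\sum_{j\le M}\omega_jq_j$, then $q_j\le q/\omega_j$, so
$$\sum_j\omega_j\mathrm{KL}(q_j\|p)\le\mathrm{KL}(q\|p)+\sum_j\omega_j\log\frac1{\omega_j}\le\mathrm{KL}(q\|p)+\log M\tag{2}$$
(cf. Jaakkola and Jordan, 1998).

> **Main Research Question.** How many Gaussians, with unrestricted covariances, does it take to approximate the posterior of a wide BNN? What does variational inference predict with fewer?

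Section 4 addresses the first part and Section 5 the second.

## 4 Posterior Approximation through Gaussian Mixtures

**Theorem 4.1.**

(a) *Suppose $k(X,X)$ has rank at least $3$. There is $c_0>0$ such that, for all large $n$ and all $M\le e^{c_0n}$,*
$$\inf_{q\in\mathcal G_M}\mathrm{TV}(q,\pi)\ge c_0 .$$

(b) *For all $n$ and $M$,*
$$\inf_{q\in\mathcal G_M}\mathrm{KL}(q\|\pi)\le C\,M^{-1/(2nNL+2)} .$$

The proof is in Appendix C. By Pinsker's inequality, reaching any sufficiently small fixed error takes $e^{\Theta(n)}$ components, in total variation or in KL. The exponent is linear in the width even for $L\ge2$, when there are $\Theta(n^2)$ weights.

For (b), we reveal a noisy version of the $nNL$ training preactivations. This gives a continuous Gaussian mixture close to $\pi$, from which we sample $M$ components. Part (a) rests on the following obstruction.

### 4.1 Persistence of Prior Uncertainty

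**Theorem 4.2.** *Fix a finite set of inputs $X'$ and a vector $t$. For every $q\in\mathcal G_M$,*
$$\big|\mathbb E_qe^{it\cdot f(X')}\big|\le e^{-t^\top R(X',X')t/2}+C\Big(\frac{1+\mathrm{KL}(q\|p)+\log M}{n}\Big)^{1/4}+o(1),$$
*where $o(1)$ is uniform in $q$ and $M$. In particular, if $q_n\in\mathcal G_{M_n}$ and $\mathrm{KL}(q_n\|p)+\log M_n=o(n)$, then*
$$\liminf_n\mathrm{Var}_{q_n}f(x)\ge R(x,x)\quad\text{for every }x.$$

See Appendix B for the proof. The reason is that a Gaussian with $\mathrm{KL}=o(n)$ can appreciably shrink the conditional covariance of the output weights only in a deterministic subspace of dimension $o(n)$. The random part of the features is nearly orthogonal to any such subspace.

For ReLU, the floor is $R(x,x)=(1-1/\pi)(k(x,x)-\sigma_b^2)$. By comparison, the NNGP posterior variance at a training input is at most $\beta$.

Theorem 4.2 does not involve the data. For bounded inputs and labels, $F(q)\le F(p)$ implies $\mathrm{KL}(q\|p)=O(N/\beta)$. The floor therefore also applies to growing datasets and tempered likelihoods, provided $N/\beta=o(n)$.

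## 5 Gaussian Posteriors as Shifted Networks

When the KL divergence is $o(\sqrt n)$, we can describe the whole output.

**Theorem 5.1.** *There are deterministic $u_n(x)\to u(x)$ and $v_n(x)\to v(x)$ with the following property. For every Gaussian $q$ with $\kappa=\mathrm{KL}(q\|p)\le n$, there are a coupling of $\theta\sim q$ with $\theta_0\sim p$ and a deterministic vector $c$ such that, for each $x$,*
$$\big\|f(x,\theta)-f(x,\theta_0)-u_n(x)\cdot\big(\eta(\theta)-\eta(\theta_0)\big)-v_n(x)\cdot c\big\|_2\le C\,\frac{1+\kappa}{\sqrt n}.$$
*If $L\ge2$, then $u_n$ and $v_n$ depend on $x$ only through $|x|$.*

The proof is in Appendix B. Together with (2), it has the following consequence for $L\ge2$ and $|x|=|x'|$. Under any mixtures with $\mathrm{KL}(q\|p)+\log M=o(\sqrt n)$, the difference $f(x)-f(x')$ has the same limiting law as under the prior.

### 5.1 The Optimal Mixture at Infinite Width

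For a kernel $k^\circ$, consider the auxiliary regression model
$$y=u(X)\eta+s(X)+\text{noise},\qquad\eta\sim\mathcal N(0,I_2),\quad s\sim\mathcal{GP}(0,k^\circ),\quad\text{noise}\sim\mathcal N(0,\beta I),$$
with independent terms. Conditional laws in the next theorem refer to this model. Let $r\sim\mathcal{GP}(0,R)$ be independent of everything else.

**Theorem 5.2.** *Let $q_n\in\mathcal G_{M_n}$ satisfy $F(q_n)\le\inf_{\mathcal G_{M_n}}F+o(1)$. The finite-dimensional laws of $f$ under $q_n$ converge to those of the following Gaussian processes.*

(i) *If $M_n=1$, take $k^\circ(x,x')=v(x)\cdot v(x')$. The limit is $r+u\cdot\eta+\bar s$, where $\bar s=\mathbb E[s\mid y]$ and $\eta$ has its conditional law given $y$ and $s=\bar s$.*

(ii) *If $M_n\to\infty$ and $\log M_n=o(\sqrt n)$, take the same $k^\circ$. The limit is $r+u\cdot\eta+\mathbb E[s\mid y,\eta]$, where $\eta$ has its conditional law given $y$.*

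(iii) *If $L=1$ and $\sqrt n\log n\ll\log M_n\ll n$, the limit is as in (ii) with $k^\circ=R$.*

(iv) *If $\log M_n\gg n$, the limit is the NNGP posterior.*

We prove this in Appendix D. In cases (i)–(iii) the limit has mean
$$k^*(x,X)\big(k^*(X,X)+\beta I\big)^{-1}y,\qquad k^*(x,x')=u(x)\cdot u(x')+k^\circ(x,x').$$
In (i) and (ii), on each sphere $|x|=\text{const}$, this mean is affine if $L=1$ and constant if $L\ge2$. In (iii) we have $k^*=k$, so the mean is exactly that of the NNGP posterior, yet the prior noise $r$ remains in full.

## 6 Related Work

**Variational inference in wide networks.** The closest work is Coker et al. (2022), whose theorem concerns one diagonal Gaussian. Like them, we bound $\mathrm{KL}(q\|p)$ by comparing $F(q)$ with $F(p)$. Huix et al. (2022) and Zhang and Randrianarisoa (2026) study tempering for mean-field families, in shallow and in linear networks respectively. Our results assume no independence between weights.

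**Non-Gaussian families.** Ober and Aitchison (2021) let each layer's distribution depend on the features computed by earlier layers. Hron et al. (2022) show that a nonlinear change of variables makes the wide posterior asymptotically Gaussian. Theorem 4.1 quantifies the cost of replacing such nonlinear dependence by mixing.

**Linearization and mixtures.** The penalty on the distance to initialization is due to Hu et al. (2020). Calvo-Ordoñez et al. (2025) extended the linearization of Lee et al. (2019) to it. Eldan (2018) gives conditions under which a high-dimensional measure decomposes into nearly product measures. Our upper bound uses iterated Gaussian conditioning as in Bolthausen (2014), and the soft-covering argument of Wyner (1975) in the form given by Hou and Kramer (2013).

## 7 Conclusion and Future Work

Full covariance does not rescue Gaussian inference in wide networks, and mixing does so only at a cost exponential in the width. Several questions remain. We have not matched the constants in the exponent of Theorem 4.1. For $L\ge2$ and $\sqrt n\lesssim\log M\ll n$, we prove the variance floor but do not identify the optimal mean. Finally, Theorems 4.1 and 5.2 concern a fixed dataset with Gaussian noise.

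## A Boundedness and Lipschitzness of the Features

Write $\theta_0=(\xi,\zeta)\sim p$, with hidden weights $\xi$ and output weights $\zeta$. Let $\Lambda(w)=1+n^{-1/2}\max_l\|W^l\|_{\rm op}$. By the standard bound on the norm of a Gaussian matrix, every moment of $\Lambda(\xi)$ is bounded uniformly in $n$.

For a map $z$ from hidden weights to $\mathbb R^{n+1}$, put
$$\bar z=\mathbb Ez(\xi),\qquad\tilde z=z(\xi)-\bar z,\qquad G(z)=\mathbb E[\tilde z\xi^\top].$$
Call $z$ *regular* if $\bar z\in\operatorname{range}P$ and
$$|z(w)|\le C\Lambda(w)^L,\qquad|z(w)-z(w')|\le\frac C{\sqrt n}\big(\Lambda(w)+\Lambda(w')\big)^L|w-w'|.\tag{3}$$
For regular $z$, the Gaussian Poincaré inequality $\mathrm{Var}\,H\le\mathbb E|\nabla H|^2$ and Cauchy–Schwarz give
$$\mathbb E\tilde z\tilde z^\top\preceq\frac CnI,\qquad\|G(z)\|_{\rm op}\le\frac C{\sqrt n}.\tag{4}$$

Let $P'=P$ if $L\ge2$, and $P'=I_{d+1}$ if $L=1$. We use the maps
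$$z_x(w)=z^L(x,w),\qquad e_b(w)=\big(n^{-1/2}W^LP'b,\ 0\big).$$

**Lemma A.1.** *The maps $z_x$ and $e_b$ are regular, and the following hold.*

(a) *$\bar z_x=Pu_n(x)$ with $u_n(x)\to u(x)$. At $w=\xi$, in $L^2$,*
$$z_x\cdot z_{x'}\to k(x,x'),\qquad\tilde z_x\cdot\tilde z_{x'}\to R(x,x'),\qquad e_b\cdot e_{b'}\to b\cdot b'.$$

(b) *There are $v_n(x)\to v(x)$ with $|G(z_x)-G(e_{v_n(x)})|\le C/\sqrt n$.*

*For $L\ge2$, both $u_n$ and $v_n$ depend only on $|x|$.*

*Proof.* The bounds (3) are immediate for $e_b$, which has mean zero. For $z^l$ they follow by induction from $|z^l|\le C(1+\Lambda|z^{l-1}|)$ and
$$|z^l(w)-z^l(w')|\le C\Lambda(w)|z^{l-1}(w)-z^{l-1}(w')|+Cn^{-1/2}|w-w'|\,|z^{l-1}(w')|.$$

(a) Given the earlier layers, the neurons of layer $l$ are i.i.d. centered Gaussians with covariance $z^{l-1}(x)\cdot z^{l-1}(x')$. Conditional Chebyshev, continuity in this covariance and induction give $z^l(x)\cdot z^l(x')\to k^l(x,x')$ in probability. Bounded moments upgrade this to $L^2$. Also
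$$\mathbb Ez^l=P\big(\sigma_w\mathbb Em_0(|z^{l-1}|),\ \sigma_b\big),$$
and the coefficient vector tends to $u^l$. The limit for $\tilde z_x\cdot\tilde z_{x'}$ follows because $\tilde z_x\cdot\bar z_{x'}\to0$ by (4). The limit for $e_b\cdot e_{b'}$ is the law of large numbers.

(b) Let $W^L_j$ be row $j$ of $W^L$. For $i,j\le n$,
$$\mathbb E[(z_x)_iW^L_j]=\mathbf 1_{i=j}\,n^{-1/2}\sigma_w\mathbb E\big[m_1(|z^{L-1}|)z^{L-1}\big],\qquad\mathbb E[(e_b)_iW^L_j]=\mathbf 1_{i=j}\,n^{-1/2}P'b.$$
By exchangeability of neurons, $\sigma_w\mathbb E[m_1(|z^{L-1}|)z^{L-1}]=P'v_n(x)$ for some $v_n(x)$. Since $m_1$ is bounded and continuous on $(0,\infty)$, the proof of (a) gives $v_n(x)\to v(x)$.

Thus $G(z_x)-G(e_{v_n(x)})$ vanishes in the columns belonging to $W^L$. In the other columns it equals $G(z_x)$, whose first $n$ rows coincide there and whose last row is zero. The difference therefore has rank at most one, and (4) bounds its Frobenius norm.

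Finally, for $l\ge1$ the law of $z^l(x,\xi)$ depends only on $|x|$. ∎

By (a), $f$ converges in law to $\mathcal{GP}(0,k)$ under $p$. Since $\lambda$ is positive, bounded and continuous, $\mathcal Z_n$ has a positive limit and $f$ converges in law under $\pi$ to the NNGP posterior.

## B Coupling a Gaussian to an Initialization

A nondegenerate Gaussian $q$ can be represented as
$$w=\mu_w+S_w\xi,\qquad a=\mu+B\xi+S\zeta,$$
with $S_w,S$ symmetric positive definite. Here $S^2$ is the conditional covariance of $a$ given $w$. Put $D=S-I$ and $\delta=a-\zeta=\mu+B\xi+D\zeta$.

Apply $\frac12(s^2-1)-\log s\ge\frac12(s-1)^2$ to the eigenvalues of $S_w$ and $S$ in the formula for $\kappa=\mathrm{KL}(q\|p)$. This gives (1) in the form
$$\mathbb E|w-\xi|^2+|\mu|^2+|B|^2+|D|^2\le2\kappa.\tag{5}$$

Moments of the norm of a Gaussian vector are comparable, with constants independent of the dimension. Also $\Lambda(w)\le\Lambda(\xi)+|w-\xi|/\sqrt n$. So for $\kappa\le n$ and regular $z$, (3) and Hölder's inequality give
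$$\|\delta\|_4\le C\sqrt\kappa,\qquad\|\Delta z\|_4\le C\sqrt{\kappa/n},\qquad\text{where }\Delta z=z(w)-z(\xi).\tag{6}$$

For a mixture, we draw the component label $J$ independently of $\theta_0$ and apply this coupling to $q_J$.

### B.1 Linearization

**Lemma B.1.** *If $q$ is Gaussian, $\kappa\le n$ and $z$ is regular, then*
$$\big\|a^\top z(w)-\zeta^\top\tilde z-a^\top\bar z-\langle B,G(z)\rangle\big\|_2\le C(1+\kappa)/\sqrt n.$$

*Proof.* The expression inside the norm equals
$$\zeta^\top\Delta z+\delta^\top\Delta z+\big(\delta^\top\tilde z-\langle B,G(z)\rangle\big).$$
Since $\Delta z$ is independent of $\zeta$, the first term has norm $\|\Delta z\|_2\le C\sqrt{\kappa/n}$. By (6), the second has norm at most $C\kappa/\sqrt n$. The third is centered. By Poincaré and (3)–(6), its variance is at most
$$2\mathbb E|B^\top\tilde z|^2+2\mathbb E\big[\|\nabla z(\xi)\|_{\rm op}^2|\delta|^2\big]+\mathbb E|D\tilde z|^2\le C\kappa/n.\qquad∎$$

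*Proof of Theorem 5.1.* Define $c$ and a statistic $\chi(\theta)$ by
$$b\cdot c=\langle B,G(e_b)\rangle,\qquad b\cdot\chi(\theta)=a^\top e_b(w)\qquad\text{for all }b.$$
Lemmas B.1 and A.1(b), with $|B|\le\sqrt{2\kappa}$, give
$$f(x,\theta)\approx\zeta^\top\tilde z_x+u_n(x)\cdot\eta(\theta)+v_n(x)\cdot c,\qquad\chi(\theta)\approx\chi(\theta_0)+c,\tag{7}$$
with $L^2$ errors at most $C(1+\kappa)/\sqrt n$. It remains to note that $f(x,\theta_0)=\zeta^\top\tilde z_x+u_n(x)\cdot\eta(\theta_0)$. ∎

### B.2 Survival of the Initial Noise

**Lemma B.2.** *Let $Z$ have a fixed number of regular columns, with $\tilde Z^\top\tilde Z\to\Gamma$ in probability. Let $q\in\mathcal G_M$ have $\mathrm{KL}(q\|p)<\infty$, and put*
$$\varepsilon=\Big(\frac{1+\mathrm{KL}(q\|p)+\log M}n\Big)^{1/4}.$$
*There are a $\sigma$-field $\mathcal F$ and a random vector $s_n$ such that $J$, $\eta(\theta)$ and $s_n$ are $\mathcal F$-measurable, and*
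$$\mathbb E\min\big\{1,|Z(w)^\top a-s_n-\tilde Z^\top\zeta|\big\}\le C\varepsilon.\tag{8}$$
*Moreover, for fixed $t$, uniformly in $q$ and in real $\mathcal F$-measurable $T$,*
$$\big|\mathbb Ee^{i(T+t\cdot\tilde Z^\top\zeta)}-e^{-t^\top\Gamma t/2}\,\mathbb Ee^{iT}\big|\le C\varepsilon+o(1).\tag{9}$$

*Proof.* By conditioning on $J$, (2) and Jensen's inequality, it suffices to treat $M=1$. We may assume $\kappa\le n$, since otherwise both bounds are trivial.

Let $\Pi$ be the orthogonal projection onto the span of the columns of $SP$ and the eigenvectors of $D$ whose eigenvalues exceed $\varepsilon$ in modulus. By (5), its rank is at most $2+2\kappa/\varepsilon^2$. Hence, by (4),
$$\|\tilde Z^\top\Pi\zeta\|_2^2=\mathbb E|\Pi\tilde Z|^2\le C\varepsilon^2.\tag{10}$$

Let $\mathcal F=\sigma(\xi,\Pi\zeta)$ and $s_n=\mathbb E[Z(w)^\top a\mid\mathcal F]$. Because $P^\top S(I-\Pi)=0$, the vector $\eta(\theta)$ is $\mathcal F$-measurable and $\bar Z^\top S(I-\Pi)=0$. Therefore
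$$Z(w)^\top a-s_n=Z(w)^\top S(I-\Pi)\zeta=\tilde Z^\top(I-\Pi)\zeta+\big(\tilde Z^\top D+\Delta Z^\top S\big)(I-\Pi)\zeta.$$
We have $\|D(I-\Pi)\|_{\rm op}\le\varepsilon$ and $\|S(I-\Pi)\|_{\rm op}\le1+\varepsilon$. By (6), the last term has $L^2$ norm at most $C\varepsilon$. With (10), this proves (8).

Given $\mathcal F$, the vector $\tilde Z^\top(I-\Pi)\zeta$ is centered Gaussian with covariance $\tilde Z^\top\tilde Z-\tilde Z^\top\Pi\tilde Z$. With (10), this proves (9). The $o(1)$ term comes only from $\tilde Z^\top\tilde Z\to\Gamma$, which does not involve $q$. ∎

*Proof of Theorem 4.2.* Apply Lemma B.2 to the columns $z_x$, $x\in X'$, with $T=t\cdot s_n$. For the variance, use
$$t^2\,\mathrm{Var}f(x)\ge1-|\mathbb Ee^{itf(x)}|^2,$$
then let $n\to\infty$ and $t\to0$, in that order. ∎

## C Proof of Theorem 4.1

### C.1 Lower Bound

**First step: components far from the prior.** Let $q'=\mathcal N(m,\Sigma)$ have $1\le\kappa=\mathrm{KL}(q'\|p)<\infty$. Under $q'$, the variable $\ell=\log(q'/p)$ has mean $\kappa$ and variance $|\Sigma^{1/2}m|^2+\frac12|\Sigma-I|^2$. As in (5), $|m|^2+|\Sigma^{1/2}-I|^2\le2\kappa$. So the variance is at most
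$$2\kappa(1+\sqrt{2\kappa})^2+\kappa(2+\sqrt{2\kappa})^2\le24\kappa^2.$$
Let $A=\{\ell\ge\kappa/2\}$. Then $\kappa/2\le\mathbb E_{q'}[\ell\mathbf 1_A]\le5\kappa\,q'(A)^{1/2}$, so
$$q'(A)\ge\tfrac1{100},\qquad p(A)\le e^{-\kappa/2}.\tag{11}$$
For a degenerate Gaussian, $\kappa=\infty$ and (11) holds with $A$ its support.

Now let $q\in\mathcal G_M$ with $M\le e^{\alpha n}$, where $\alpha>0$ will be fixed below. Put $\Delta=\mathrm{TV}(q,\pi)$. Call a component *far* if its divergence from $p$ exceeds $4\alpha n$. The union of the sets (11) over far components has prior mass at most $e^{-\alpha n}$. Since $\pi\le p/\mathcal Z_n$, its posterior mass is $o(1)$. The far components therefore have total weight at most $100\Delta+o(1)$.

**Second step: a distinguishing statistic.** Put $K=k(X,X)$. Since $\operatorname{rank}K\ge3$, there is $t$ with $u(X)^\top t=0$ and $Kt\ne0$. Then $t^\top R(X,X)t=t^\top Kt$. The NNGP posterior covariance on $X$ is $K-K(K+\beta I)^{-1}K$, so
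$$|\mathbb E_\pi e^{it\cdot f(X)}|\to e^{-t^\top Kt/2}+\Delta_0\qquad\text{for some }\Delta_0>0.$$
Applying Theorem 4.2 to each component that is not far gives
$$|\mathbb E_qe^{it\cdot f(X)}|\le e^{-t^\top Kt/2}+C\alpha^{1/4}+100\Delta+o(1).$$
The two expectations differ by at most $2\Delta$, so $102\Delta\ge\Delta_0-C\alpha^{1/4}-o(1)$. Choose $\alpha$ with $C\alpha^{1/4}\le\Delta_0/2$, and take $c_0=\min\{\alpha,\Delta_0/300\}$. ∎

### C.2 Upper Bound

**First step: noisy preactivations.** Fix $\tau\in(0,1]$ and let $\theta\sim p$. Let $Z^l$ have columns $z^l(x_i)$, and set $\hat Z^0=Z^0$.

For $l=1,\dots,L$, choose $O^l$ measurably from $\hat Z^{l-1}$, with orthonormal columns whose span contains the columns of $\hat Z^{l-1}$. Its number of columns is the smaller of $N$ and its number of rows. With independent standard Gaussian matrices $E^l$, define
$$Y^l=\sqrt{1-\tau^2}\,W^lO^l+\tau E^l,\qquad\hat H^l=Y^l(O^l)^\top\hat Z^{l-1}.$$
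Form $\hat Z^l$ from $\hat H^l$ as $z^l$ is formed from $h^l$. Let $\mathbb P$ be the joint law of $\theta$ and $Y=(Y^1,\dots,Y^L)$. We need three properties.

First, $O^l$ and $\hat Z^{l-1}$ are functions of $Y^1,\dots,Y^{l-1}$. For fixed $Y$, the joint log-density is therefore quadratic in $\theta$. So $\theta$ is Gaussian given $Y$.

Second, the entries of $Y$ are i.i.d. standard Gaussian. The ratio $\Xi=\mathbb P(w\mid Y)/p(w)=\mathbb P(Y\mid w)/\mathbb P(Y)$ is a product of at most $nNL$ factors. Each is the density ratio of a standard Gaussian pair with correlation $\sqrt{1-\tau^2}$ to an independent pair, and has mean $\tau^{-2}$ under the correlated law. Integrating out the layers from last to first gives
$$\mathbb E_{\mathbb P}\,\Xi\le\tau^{-2nNL}.\tag{12}$$

Third,
$$W^lZ^{l-1}-\hat H^l=W^l(Z^{l-1}-\hat Z^{l-1})+(W^lO^l-Y^l)(O^l)^\top\hat Z^{l-1}.$$
Given the earlier layers, $W^lO^l-Y^l$ has i.i.d. centered entries of variance at most $2\tau^2$. Hence
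$$\|Z^l-\hat Z^l\|_2\le C\big(\|Z^{l-1}-\hat Z^{l-1}\|_2+\tau\|\hat Z^{l-1}\|_2\big).$$
By induction, $\hat f=(\hat Z^L)^\top a$ satisfies $\|f(X)-\hat f\|_2\le C\tau$.

**Second step: a continuous mixture.** Let $\mathbb Q=\mathbb P\,\lambda(\hat f)/\hat{\mathcal Z}$, with $\hat{\mathcal Z}$ the normalizing constant. By Jensen's inequality, $\mathcal Z_n,\hat{\mathcal Z}\ge1/C$, so $d\mathbb Q/d\mathbb P\le C$. Since $\lambda$ is Lipschitz, $|\mathcal Z_n-\hat{\mathcal Z}|\le C\tau$.

For fixed $Y$, the vector $\hat f$ is linear in $a$. So the law $q_Y$ of $\theta$ given $Y$ under $\mathbb Q$ is Gaussian. Let $\bar q$ be the marginal law of $\theta$ under $\mathbb Q$. By data processing,
$$\mathrm{KL}(\bar q\|\pi)\le\mathrm{KL}\Big(\mathbb Q\,\Big\|\,\frac{\mathbb P\,\lambda(f(X))}{\mathcal Z_n}\Big)=\frac{\mathbb E_{\mathbb Q}\big[|y-f(X)|^2-|y-\hat f|^2\big]}{2\beta}+\log\frac{\mathcal Z_n}{\hat{\mathcal Z}}\le C\tau.$$

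**Third step: sampling components.** Draw $Y_1,\dots,Y_M$ independently from their law under $\mathbb Q$, and let $q=M^{-1}\sum_jq_{Y_j}$. By symmetry, and Jensen's inequality in $Y_2,\dots,Y_M$,
$$\mathbb E\,\mathrm{KL}(q\|\pi)\le\mathrm{KL}(\bar q\|\pi)+\mathbb E_{\mathbb Q}\log\Big(1+\frac{q_Y(\theta)}{M\bar q(\theta)}\Big).$$
Using $\log(1+x)\le\sqrt x$, Cauchy–Schwarz and $\mathbb E_{\mathbb Q}[p/\bar q]=1$, the last term is at most $M^{-1/2}(\mathbb E_{\mathbb Q}[q_Y/p])^{1/2}$.

Put $\mathcal Z(Y)=\mathbb E_{\mathbb P}[\lambda(\hat f)\mid Y]$, so that $q_Y/p=\Xi\,\lambda(\hat f)/\mathcal Z(Y)$. Under $\mathbb P$, the vector $a$ is independent of $(w,Y)$. Since $\lambda^2\le\lambda$, (12) gives
$$\mathbb E_{\mathbb Q}\frac{q_Y}p=\frac1{\hat{\mathcal Z}}\,\mathbb E_{\mathbb P}\frac{\Xi\,\lambda(\hat f)^2}{\mathcal Z(Y)}\le C\tau^{-2nNL}.$$
Some realization of $q$ thus has $\mathrm{KL}(q\|\pi)\le C\tau+CM^{-1/2}\tau^{-nNL}$. Take $\tau=M^{-1/(2nNL+2)}$. ∎

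## D Proof of Theorem 5.2

Case (iv) follows from Theorem 4.1(b) and Pinsker's inequality.

For the other cases, fix a finite $X'\supseteq X$ and put $U'=u(X')$. In (i) and (ii), put $V'=v(X')$. In (iii), let $V'$ be an injective matrix with $V'V'^\top=R(X',X')$. Let $U,V$ consist of the rows indexed by $X$.

On $X'$, the auxiliary model has $s=V'c$ with $c$ standard Gaussian. Its posterior density is proportional to $e^{-\Psi(\eta,c)-|\eta|^2/2}$, where
$$\Psi(\eta,c)=\frac{|y-U\eta-Vc|^2}{2\beta}+\frac{|c|^2}2.$$
For a random pair $(\eta,c)$, define
$$\mathcal H(\eta,c)=\frac{\operatorname{tr}R(X,X)}{2\beta}+\mathbb E\Psi(\eta,c)+\mathrm{KL}(\eta).$$
Here and below, $\mathrm{KL}(\cdot)$ of a random vector is the divergence of its law from the standard Gaussian.

By the Gibbs variational principle, $\mathcal H$ has a unique minimizing law. Under it, $\eta$ has its posterior marginal and
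$$c=c^*(\eta)=V^\top(VV^\top+\beta I)^{-1}(y-U\eta),$$
the conditional posterior mean. If $c$ must be deterministic, the unique minimizer instead takes $c$ to be the posterior mean and $\eta$ to have its conditional posterior law given that $c$.

Let $\mathcal H^*$ be the restricted minimum in case (i), and the unrestricted minimum otherwise.

### D.1 Attaining the Value $\mathcal H^*$

We show that $\limsup_n\inf_{\mathcal G_{M_n}}F\le\mathcal H^*$.

**First step: producing one shift.** For $c\in\operatorname{range}V^\top$, we construct laws $q^c$ of $(w,a')$ such that, for $x\in X$:

1. $\mathrm{KL}(q^c\|p)\to|c|^2/2$;
2. $P^\top z_x\to u(x)$ in $L^2$;
3. $a'^\top(I-PP^\top)z_x$ has mean tending to $(Vc)_x$ and variance tending to $R(x,x)$.

In cases (i) and (ii), take $w=\xi$ and $a'=\zeta+e_c(\xi)$. This is a Gaussian with divergence $|c|^2/2$, and its vector in (7) is $c$. By (3) and (4), $P^\top\tilde z_x\to0$ in $L^4$. Now (7) gives
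$$a'^\top(I-PP^\top)z_x=\zeta^\top\tilde z_x+v(x)\cdot c+o_{L^2}(1),$$
and the three properties follow.

In case (iii), we obtain the limits up to an arbitrarily small error, which suffices. Let $\gamma$ be the prior of one neuron $(a_i,W^1_i)\in\mathbb R^{d+2}$, and put
$$\psi_x=\sigma_wa_i\big(\phi(W_i^1\cdot z^0(x))-m_0(\rho_0(x))\big).$$
Then $\mathbb E_\gamma\psi_x=0$ and $\mathbb E_\gamma\psi_x\psi_{x'}=R(x,x')$. Write $c=V^\top\alpha$ and $\psi^\circ=\sum_{x\in X}\alpha_x\psi_x$. Thus $\mathbb E_\gamma(\psi^\circ)^2=|c|^2$ and $\mathbb E_\gamma\psi^\circ\psi_x=(Vc)_x$.

Let $\gamma_m=\mathcal N(m,I/2)$. We claim that the finite sums
$$\psi=\sum_jb_j\Big(\frac{d\gamma_{m_j}}{d\gamma}-1\Big),\qquad b_j>0,$$
are dense in the mean-zero subspace of $L^2(\gamma)$. Otherwise, separation gives a nonzero mean-zero $\psi^\dagger$ with $\int\psi^\dagger d\gamma_m\le0$ for all $m$. These integrals average to zero over $m\sim\mathcal N(0,I/2)$, so they vanish almost everywhere. Thus $\psi^\dagger$ lies in the kernel of the Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$. That operator is injective, since it multiplies Hermite polynomials of degree $j$ by $2^{-j/2}$. This contradiction proves the claim.

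Fix such a $\psi$ close to $\psi^\circ$, and note that it is bounded. Let the output bias be standard Gaussian, and let the neurons be i.i.d. with law
$$(1+n^{-1/2}\psi)\gamma=\Big(1-n^{-1/2}\sum_jb_j\Big)\gamma+n^{-1/2}\sum_jb_j\gamma_{m_j}.\tag{13}$$
For large $n$ this is a Gaussian mixture. A Taylor expansion gives $\mathrm{KL}(q^c\|p)\to\frac12\mathbb E_\gamma\psi^2$. The law of large numbers gives property 2, even in $L^4$. Since $n^{-1/2}\sum_{i\le n}a'_i$ is bounded in $L^4$,
$$a'^\top(I-PP^\top)z_x=n^{-1/2}\sum_{i\le n}\psi_x(a_i',W_i^1)+o_{L^2}(1).$$
The normalized sum has mean $\mathbb E_\gamma\psi\psi_x$ and variance tending to $R(x,x)$, as required.

**Second step: mixing shifts.** Let $(m_J,c_J)$ take finitely many values, let $T$ be a positive definite $2\times2$ matrix, and let $g'$ be an independent standard Gaussian. Draw $(w,a')\sim q^{c_J}$ and set
$$\eta=m_J+Tg',\qquad a=P\eta+(I-PP^\top)a'.$$
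The law $q$ of $(w,a)$ is a Gaussian mixture. The chain rule, convexity and data processing give
$$\mathrm{KL}(q\|p)\le\mathrm{KL}(\eta)+\mathbb E\,\mathrm{KL}(q^{c_J}\|p).$$
Given $J$, the vector $\eta$ is independent of $(w,a')$. Properties 1–3 therefore give $\limsup F(q)\le\mathcal H(\eta,c_J)$, up to the arbitrarily small error in case (iii). In case (i), a single component attains $\mathcal H^*$.

In cases (ii) and (iii), write the optimal Gaussian vector as $\eta^*=m+tg'$, with $m$ Gaussian and independent of $g'$, and $t>0$ small. Take $T=tI$ and $c_J=c^*(m_J)$, where $m_J$ is a finitely valued function of $m$. In terms of mutual information,
$$\mathrm{KL}(m_J+tg')=\mathbb E\,\mathrm{KL}\big(\mathcal N(m_J,t^2I)\,\|\,\mathcal N(0,I)\big)-I(m_J;\,m_J+tg').$$
Mutual information is lower semicontinuous. So as $m_J\to m$ in $L^2$, the limit superior of this expression is at most $\mathrm{KL}(\eta^*)$. Letting $t\to0$ afterwards brings $\mathcal H(\eta,c_J)$ arbitrarily close to $\mathcal H^*$.

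**Third step: counting components.** In case (ii), the number of components does not depend on $n$.

In case (iii), with probability $1-o(1)$, at most $C\sqrt n$ neurons use a component other than $\gamma$ in (13). Conditioning on this event gives a mixture $q'$ with $e^{O(\sqrt n\log n)}$ components. Apply the first inequality of (2) to the split of $q$ along this event. It gives $(1-o(1))F(q')\le F(q)+o(1)$.

In both cases the number of components is eventually at most $M_n$.

### D.2 Identifying the Limit

By D.1, $\mathrm{KL}(q_n\|p)$ is bounded. The inequality
$$q_n(A)\le\frac{\mathrm{KL}(q_n\|p)+\log2}{\log(1/p(A))}$$
shows that any statistic that is tight under $p$ is also tight under $q_n$.

**Cases (i) and (ii).** By (2), the errors in (7), with $c=c_J$, tend to zero in probability. By (9) with $q=p$, the pair $(\eta,\chi)$ converges under $p$ to a standard Gaussian. It is therefore tight under $q_n$, and by (7) so is $c_J$.

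Apply (9) to the features $z_x$ and, separately, to the features $e_b$. Every subsequence then has a further subsequence along which
$$\big(\eta,\ \chi,\ f(X')\big)\Rightarrow\big(\eta,\ c+g,\ r+U'\eta+V'c\big).$$
Here $g\sim\mathcal N(0,I)$ and $r\sim\mathcal N(0,R(X',X'))$ are each independent of $(\eta,c)$. In case (i), $c$ is deterministic.

Data processing, joint weak lower semicontinuity of KL, and Fatou's lemma give
$$\liminf F(q_n)\ge\frac{\operatorname{tr}R(X,X)+\mathbb E|y-U\eta-Vc|^2}{2\beta}+\mathrm{KL}\big((\eta,c+g)\big).\tag{14}$$

**Case (iii).** Use the statistic $(\eta,f(X')-U'\eta)$ instead. Under $p$ it converges to $\mathcal N(0,I_2)\otimes\mathcal N(0,R(X',X'))$. By (8) and (9), its subsequential limits under $q_n$ have the form $(\eta,s+r)$, with $r$ independent of $(\eta,s)$. Their divergence from the prior limit is finite, which forces $s\in\operatorname{range}V'$. Writing $s=V'c$ and $r=V'g$ gives (14) again.

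**Conclusion.** Finiteness of the divergence in (14) implies $\eta,c\in L^2$. Put $\bar c=\mathbb E[c\mid\eta]$. By the chain rule,
$$\mathrm{KL}\big((\eta,c+g)\big)=\mathrm{KL}(\eta)+\tfrac12\mathbb E|\bar c|^2+\mathcal E,\qquad\mathcal E=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(c+g\mid\eta)\,\|\,\mathcal N(\bar c,I)\big).$$
Combining (14), Jensen's inequality and D.1,
$$\mathcal H^*\ge\mathcal H(\eta,\bar c)+\mathcal E.$$
Hence $(\eta,\bar c)$ has the minimizing law and $\mathcal E=0$. Since $\mathrm{Cov}(c+g\mid\eta)=\mathrm{Cov}(c\mid\eta)+I$, the latter forces $c=\bar c$.

Every subsequential limit of $f(X')$ is therefore $r+U'\eta+V'c$, with $(\eta,c)$ the minimizer and $r$ independent of it. This is the law stated in the theorem. ∎
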